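# The Spectral Price of Depth: Sharp Width and Norm Exponents for Flattening a Fixed ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier spectrum of a ReLU network with one hidden layer lies on finitely many lines, whereas that of a deeper network can fill frequency space. We determine what this difference costs. Fix a ReLU network $f$ of any depth and a bounded convex domain in $\mathbb R^d$ on which $f$ is not already a one-hidden-layer network. We show that a single integer $j\in\{2,\dots,d\}$, read off from the local spectrum of $f$, governs its approximation by one hidden layer as the $L^2$ error $\varepsilon$ tends to zero. The least width is $\varepsilon^{-2(j-1)/(j+2)}$ up to a polylogarithmic factor. The least weight norm is $(\log\frac1\varepsilon)^{2\lfloor j/2\rfloor}$ up to a constant factor. The constants depend on $f$ and the domain, and the lower bound on the width allows arbitrary weights and arbitrary locally bounded activations. Thus flattening a fixed ReLU network takes subquadratic width in $1/\varepsilon$ and polylogarithmic norm, whatever its depth and input dimension.

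## 1. Introduction

A ReLU network with one hidden layer can approximate any deeper one, yet it cannot represent even $\max(0,x_1,x_2)$ exactly (Mukherjee & Basu, 2017). How many neurons, and how much weight norm, does it need to come within $\varepsilon$?

Depth separation theorems address this question for specially built targets as the dimension grows (Eldan & Shamir, 2016). For a given deep network, the general theory of Lipschitz functions gives width $\varepsilon^{-d}$ and norm $\varepsilon^{-(d+1)/2}$ (Bach, 2017; Yang & Zhou, 2023). To our knowledge, the true growth rates were not known for any network that is not already shallow.

We approach the question through the Fourier analysis of Rahaman et al. (2019). They showed that the spectrum of a ReLU network is anisotropic: it can decay as slowly as $|\xi|^{-2}$ normal to the facets of the linear regions, but it decays like $|\xi|^{-d-1}$ in generic directions. They used this to discuss the order in which frequencies are learned, and how depth and width help to express high frequencies. Our starting point is that one hidden layer produces only the first kind of component. The faint remainder of the spectrum is what depth adds, and its rational form is rigid enough to compute the cost of imitating it.

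### Contributions

All results concern ReLU networks on a bounded convex domain. Except in Corollary 1, the network is fixed and constants depend on it.

1. We express the *order* $j$ of a network through its local Fourier spectrum (Section 2).
2. For every network of order $j\ge2$, we prove that the least width of a shallow $L^2$ approximation is $\varepsilon^{-2(j-1)/(j+2)}$, up to logarithms (Section 3).
3. We prove that the least norm is of exact order $(\log\frac1\varepsilon)^{2\lfloor j/2\rfloor}$. Consequently, norm-regularized least squares over shallow networks learns any fixed deep ReLU network from $m$ noiseless samples with squared error $1/m$, up to logarithms (Section 4).

Complete proofs are in the appendices.

## 2. The local spectrum of ReLU networks

### 2.1. Preliminaries

Let $\sigma(t)=\max(0,t)$, and let $\Omega\subset\mathbb R^d$ be nonempty, bounded, open and convex. The functions computed by finite ReLU networks are exactly the continuous piecewise linear (CPWL) functions with finitely many pieces (Arora et al., 2018). We fix one such function $f$.

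A *shallow network* of width $n$, and its *norm*, are
$$g(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i),\qquad \|g\|=\sum_{i=1}^n|a_i|\,(|w_i|+|b_i|).$$
Up to a constant factor, $\|g\|$ is the weight decay penalty after each neuron is optimally rescaled. Among shallow networks with $\|f-g\|_{L^2(\Omega)}\le\varepsilon$, let $\mathsf{Width}_f(\varepsilon)$ be the least width and $\mathsf{Norm}_f(\varepsilon)$ the infimum of the norms.

**Definition 1.** The *order* of $f$ on $\Omega$ is the least $j\ge 0$ such that $f$ agrees on $\Omega$ with a finite linear combination of maxima of at most $j+1$ affine functions.

We use the same definition on all of $\mathbb R^d$. Wang & Sun (2005) proved that every CPWL function of $i$ variables has order at most $i$, so $j\le d$. The order is at most one exactly when $f$ is a shallow network on $\Omega$.

We write $\hat u(\xi)=\int u(y)e^{-i\xi\cdot y}dy$, extended to tempered distributions. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $f$ and $\Omega$, but never on the accuracy.

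### 2.2. The spectrum at a corner

Near any point, $f$ is a constant plus a positively homogeneous CPWL function of the displacement. We call a positively homogeneous CPWL function $h:\mathbb R^j\to\mathbb R$ a *cone function*. For such an $h$, we can divide $\mathbb R^j$ into finitely many simplicial cones $P$, with generators $v_{P,1},\dots,v_{P,j}$, on each of which $h$ is linear. The next lemma is the conical form of Lemmas 1 and 2 of Rahaman et al. (2019).

**Lemma 1.** There are a product $D_0$ of nonzero real linear forms and a homogeneous polynomial $N_0$, possibly zero, such that $D_0\hat h=N_0$ as distributions. The rational function $R_h=N_0/D_0$ is homogeneous of degree $-j-1$, and
$$\xi_1R_h(\xi)=\sum_P\frac{c_P}{\prod_{a=1}^j(v_{P,a}\cdot\xi)}\tag{1}$$
for some complex constants $c_P$.

Since $R_h$ equals $\hat h$ away from finitely many hyperplanes, it depends only on $h$, and it does so linearly. We call $h$ *essential* if $R_h\not\equiv0$.

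**Lemma 2.** A cone function on $\mathbb R^j$ that is not essential has order at most $j-1$.

We call $x_0\in\Omega$ a *corner of rank $j$* if there are orthonormal coordinates $x=x_0+(y,z)$, with $y\in\mathbb R^j$, in which
$$f(x)=\text{affine}(x)+h(y)\quad\text{near }x_0,\qquad h\text{ essential}.\tag{2}$$

**Theorem 1.** If $f$ is not affine on $\Omega$, its order on $\Omega$ is the largest rank of a corner in $\Omega$.

**Discussion.** The spectral formula of Rahaman et al. has a term of degree $-j-1$ for the faces of codimension $j$ of the linear regions. Contributions from neighbouring regions may cancel, as they do where two hyperplanes of a shallow network cross. The order is the largest $j$ for which such a term survives.

Two examples of essential functions (Appendix A.4) are
$$\max(0,y_1,\dots,y_j)\qquad\text{and}\qquad \sigma\Big(y_j+\sum_{a<j}c_a\sigma(y_a)\Big),\quad c_a\neq0.\tag{3}$$
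The first shows that $\max(x_1,\dots,x_d)$ has order $d-1$ on $(0,1)^d$. The second describes a second-layer neuron whose boundary crosses $j-1$ first-layer hyperplanes transversally. Every order up to $d$ therefore occurs with two hidden layers.

## 3. Flattening Takes Subquadratic Width

**Theorem 2.** Let $f$ be a ReLU network of order $j\ge2$ on the bounded convex domain $\Omega$. For all sufficiently small $\varepsilon$,
$$c\,\varepsilon^{-\frac{2(j-1)}{j+2}}\;\le\;\mathsf{Width}_f(\varepsilon)\;\le\;C\,\varepsilon^{-\frac{2(j-1)}{j+2}}\,\Big(\log\frac1\varepsilon\Big)^{C}.$$
The lower bound holds even if each neuron has its own locally bounded Borel activation. If $j\ge3$, the upper bound also holds for uniform approximation on $\Omega$.

For example, the maximum of $d\ge3$ numbers in $(0,1)$ needs width $\varepsilon^{-2(d-2)/(d+1)}$, up to logarithms and a factor depending on $d$.

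The dependence on the network can be bounded through its number of affine pieces alone.

**Corollary 1.** Let $d\ge3$ and let $\Omega$ be the unit ball. Suppose that $f$ is $1$-Lipschitz and has $p$ distinct affine pieces on $\Omega$. For $0<\varepsilon\le\frac12$, some shallow network of width at most
$$C_d\,p^{5d+5}\,\varepsilon^{-\frac{2(d-1)}{d+2}}\Big(\log\frac2\varepsilon\Big)^{C_d}$$
is uniformly within $\varepsilon$ of $f$ on $\Omega$. Here $C_d$ depends only on $d$.

**Discussion.** The exponent has a simple interpretation. On a bounded domain, $n$ lines in a $j$-dimensional frequency space can cover the frequencies up to about $k=n^{1/(j-1)}$. A spectrum of size $|\xi|^{-j-1}$ has $L^2$ norm $k^{-(j+2)/2}$ beyond that frequency. Setting this equal to $\varepsilon$ gives Theorem 2.

Each half of the proof must overcome an obstacle that this count ignores. For the lower bound, nearly parallel neurons with huge weights can imitate frequencies far from their own lines. We therefore build compactly supported test functions that annihilate every neuron exactly. For the upper bound, each line may need a profile made of many ReLUs. We show that only two profiles are needed, $|u|$ and $u\log|u|$. The coarse scales of the second require few directions, and its fine scales require few neurons per direction.

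By rescaling, the upper bound extends to every activation $\varrho$ with $\varrho(\lambda t)/\lambda\to\sigma(t)$ locally uniformly as $\lambda\to\infty$. Shallow softplus and GELU networks therefore have the same width exponent.

## 4. Weights Diverge, but Only Logarithmically

**Theorem 3.** Let $f$ be a ReLU network of order $j\ge2$ on the bounded convex domain $\Omega$. For all sufficiently small $\varepsilon$,
$$c\,\Big(\log\frac1\varepsilon\Big)^{2\lfloor j/2\rfloor}\;\le\;\mathsf{Norm}_f(\varepsilon)\;\le\;C\,\Big(\log\frac1\varepsilon\Big)^{2\lfloor j/2\rfloor}.$$
The same bounds hold for uniform approximation. The lower bound holds already for $\sum_i|a_i||w_i|$. For $L^2$ approximation, a single network attains the upper bounds of Theorems 2 and 3.

| Order $j$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Power of $1/\varepsilon$ in the width | $1/2$ | $4/5$ | $1$ | $8/7$ | $5/4$ |
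| Power of $\log(1/\varepsilon)$ in the norm | 2 | 2 | 4 | 4 | 6 |

**Corollary 2.** Let $f$ be a fixed ReLU network of any depth, and let $x_1,\dots,x_m$, with $m\ge3$, be independent samples from any distribution on $\Omega$. Let $\hat g$ minimize
$$\frac1m\sum_{i=1}^m\big(g(x_i)-f(x_i)\big)^2+\frac{\|g\|}{m}$$
over shallow networks, to within $1/m$. With probability at least $1-1/m$,
$$\mathbb E_x\big(\hat g(x)-f(x)\big)^2\le C\,\frac{(\log m)^{2d+3}}{m}.$$

**Discussion.** The poles of (1) on the unit sphere account for $j-1$ logarithms in Theorem 3. The remaining one comes from parity. When $j$ is odd, $R_h$ is even and the relevant profile is $|u|$, which has finite norm. When $j$ is even, $R_h$ is odd and the profile is $u\log|u|$. Its second derivative $1/u$ costs one more logarithm.

Rahaman et al. observed that weight norms grow as a network fits higher frequencies. Theorem 3 gives the exact amount of growth that is unavoidable when a shallow network fits a deep one.

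Corollary 2 contrasts with methods that resolve all frequencies up to a cutoff. Every fixed $m$-dimensional function space has worst-case squared $L^2$ error at least of order $m^{-3/d}$, already on single ReLU neurons (Siegel & Xu, 2024). For norm-regularized shallow networks, the power of $m$ does not depend on the dimension, even when the target is deep.

## 5. Related Work

Eldan & Shamir (2016) used the concentration of shallow spectra on lines to separate depths exponentially in the dimension. Safran et al. (2019) and Venturi et al. (2022) examined the roles of dimension, accuracy and oscillation in such results, and Safran (2026) obtained an exponential hierarchy for greater depths. In these separations the target varies with the dimension, so they constrain the constants in our theorems.

The closest lower bound on width is that of Safran, Reichman & Valiant (2024). They showed that shallow approximation of the maximum needs width growing polynomially with the inverse accuracy, under an exponential bound on the weights. Theorem 2 identifies the exponent in each fixed dimension, needs no bound on the weights, and covers every ReLU network.

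Ongie et al. (2020), E & Wojtowytsch (2022) and McCarty (2023) showed that exact shallow representation of deep CPWL functions can require infinite norm. Theorem 3 gives the rate of divergence. In one dimension there is no such effect, and depth changes the norm only by a bounded factor (Nakhleh & Nowak, 2026).

The least number of arguments needed in a sum of maxima was characterized on $\mathbb R^d$ by Koutschan, Ponomarchuk & Schicho (2024). Theorem 1 is a Fourier counterpart for convex domains, and we use it as a tool.

Several classical ideas enter the proofs. Fourier transforms of polytopes have polylogarithmically growing $L^1$ norms (Belinsky, 1977). Together with Barron (1993), this already yields width $\varepsilon^{-2}$ up to logarithms, though not the sharp exponent or the norm law. Our width exponent is the one for approximating the Euclidean ball of $\mathbb R^j$ by zonotopes (Bourgain, Lindenstrauss & Milman, 1989). Bach (2017) connected that problem to neural networks, and our discretization follows the discrepancy method of Matoušek (1996) and Siegel (2023). For general bounded-norm networks with biases in $j$ variables, that method gives the larger exponent $2j/(j+3)$. Polynomials vanishing on the weight directions are a standard tool for lower bounds on ridge approximation; see Oskolkov (1997) for radial targets. The iterated residues in Appendix B.3 are those of Brion & Vergne (1999).

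## 6. Conclusion

For a fixed ReLU network on a bounded convex domain, one integer determines the exponents of both the width and the norm needed to flatten it. That integer is the largest dimension filled by its local Fourier spectrum.

Three questions remain open. Theorem 2 has a polylogarithmic gap. We have not determined the width exponent for uniform approximation when $j=2$. Finally, our results describe which shallow networks exist and what regularized least squares achieves. They do not bound the time that gradient descent needs to find these networks.

## Appendix A. The Local Spectrum

### A.1. Proof of Lemma 1

Since $h$ is Lipschitz and linear on each cone, $\partial_1h=\sum_P\gamma_P1_P$ for some constants $\gamma_P$. In the coordinates $y=\sum_at_av_{P,a}$, the function $1_P$ is a product of Heaviside functions. Hence $\partial_{v_{P,1}}\cdots\partial_{v_{P,j}}1_P$ is a multiple of the Dirac mass, and $\prod_a(v_{P,a}\cdot\xi)\,\widehat{1_P}$ is a constant.

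Multiply the identity $i\xi_1\hat h=\sum_P\gamma_P\widehat{1_P}$ by $\prod_{P,a}(v_{P,a}\cdot\xi)$. This proves the lemma with $D_0=\xi_1\prod_{P,a}(v_{P,a}\cdot\xi)$. ∎

### A.2. Proof of Lemma 2

If $N_0=0$, then $\partial_{u_1}\cdots\partial_{u_m}h=0$ for some nonzero vectors $u_a$. We show by induction on $m$ that any cone function with this property has order at most $j-1$.

If $m=1$, then $h$ is a CPWL function of $j-1$ linear forms, and the theorem of Wang and Sun applies. If $m\ge2$, put $u=u_m$ and
$$h^u(y)=\lim_{t\to\infty}\big(h(y+tu)-th(u)\big).$$
By homogeneity this is the directional derivative of $h$ at $u$. It is a cone function, and the limit is locally uniform. Since $h^u(y+su)=h^u(y)+sh(u)$, it is a linear function plus a CPWL function of $j-1$ linear forms. So it has order at most $j-1$.

Let $Q=\partial_{u_1}\cdots\partial_{u_{m-1}}$. The distribution $Qh$ is invariant under translation along $u$, so $Qh^u=Qh$. The induction hypothesis now applies to $h-h^u$. ∎

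### A.3. Proof of Theorem 1

A maximum of at most $i$ linear functions on $\mathbb R^i$ is annihilated by $\partial_u^2$, where $u\ne0$ is any vector on which these functions agree. Its Fourier transform is therefore supported in a hyperplane, and it is not essential.

Suppose that $f$ has a corner $x_0$ of rank $i$ but has order less than $i$. Restrict the representation of Definition 1 to $z=0$ and take directional derivatives at $x_0$. This writes the function $h$ of (2) as a linear combination of maxima of at most $i$ linear functions, which contradicts $R_h\not\equiv0$. So the order is at least the rank of every corner.

Now let $f$ have order $j\ge1$, and consider a term $\max(\ell_0,\dots,\ell_j)$ of its representation. If the gradients of the $\ell_a-\ell_0$, $1\le a\le j$, are linearly dependent, the term has order at most $j-1$ by Wang and Sun. Otherwise $V=\{\ell_0=\dots=\ell_j\}$ is an affine subspace of codimension $j$, and the term is $\ell_0$ plus a cone function of the coordinates normal to $V$. Collecting the terms with the same $V$ gives
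$$f=f_0+\sum_Vh_V\quad\text{on }\Omega,$$
where $f_0$ has order at most $j-1$.

If $V$ misses $\Omega$, then by convexity some hyperplane containing $V$ misses $\Omega$. In suitable normal coordinates $y=(y',y_j)$ we then have $y_j>0$ on $\Omega$, and $h_V(y)=y_j\,h_V(y'/y_j,1)$ there. Applying Wang and Sun to $h_V(\cdot,1)$ shows that $h_V$ has order at most $j-1$ on $\Omega$. By Lemma 2, the same holds if $h_V$ is not essential. Since $f$ has order $j$, some $V$ meets $\Omega$ and has $h_V$ essential.

Choose $x_0\in V\cap\Omega$ generically, so that whenever two affine functions in one of our maxima agree at $x_0$, they agree on all of $V$. This includes the maxima representing $f_0$. Then $x_0$ lies on none of the other subspaces. Near $x_0$, each term outside $h_V$ is an affine function plus a multiple of a maximum of at most $j$ linear functions of $y$. Hence (2) holds with $R_h=R_{h_V}\not\equiv0$. ∎

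### A.4. The examples

A cone function is essential if some constant-coefficient differential operator maps it to a nonzero distribution supported at the origin. For the first function in (3), applying $\partial_1+\dots+\partial_j$ gives $1-1_{\{y\le0\}}$. Applying $\partial_1\cdots\partial_j$ to this gives $\pm\delta$.

For the second, note that
$$\partial_a(\partial_a-c_a\partial_j)\,u\big(y_j+c_a\sigma(y_a)\big)=c_a\,\delta(y_a)\,u'(y_j)$$
for smooth $u$, and hence for continuous $u$ in the sense of distributions. So $\partial_j^2\prod_{a<j}\partial_a(\partial_a-c_a\partial_j)$ maps the second function to $(\prod_ac_a)\,\partial_j^{j-1}\delta$.

## Appendix B. Lower Bounds

Let $f$ have order $j\ge2$, and take a corner of rank $j$ from Theorem 1. Choose $\rho>0$ so that the set $|y|,|z|\le\rho$ lies in $\Omega$ and (2) holds on it. Write $B_\rho$ for the ball of radius $\rho$ in $\mathbb R^j$ and $S$ for the unit sphere.

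If $\|f-g\|_{L^2(\Omega)}\le\varepsilon$, Fubini's theorem gives a slice $z=\text{const}$ on which
$$\|h+\text{affine}-g\|_{L^2(B_\rho)}\le C\varepsilon.\tag{4}$$
Restricting to a slice increases neither the width nor $\sum_i|a_i||w_i|$. From now on we work in $\mathbb R^j$.

Put $D=D_0\overline{N_0}$ and $N=|N_0|^2$. Then
$$D\hat h=N\ge0,\qquad N\not\equiv0,\qquad \kappa:=\deg D=\deg N+j+1.$$
Since $\deg N$ is even, $\kappa$ is odd exactly when $j$ is even.

### B.1. Test functions

**Lemma 3.** Let $k$ be a sufficiently large integer, let $K\ge2k$, and let $\Pi$ be a real homogeneous polynomial of degree $2k$. Put $M=\max_S|D\Pi|$. There is a smooth complex function $\phi$, supported in $\overline{B_\rho}$ and annihilating affine functions, such that:

1. $\int h\phi=c_k\log(K/k)\int_SN\Pi$, where $c\le c_k\le C$.
2. $\|\phi\|_2\le CMK^{1+j/2}$.
3. If $w\ne0$ and $\Pi(w)=0$, then $\int\phi(y)\varrho(w\cdot y)\,dy=0$ for every locally bounded Borel function $\varrho$.
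4. If $j$ is even or $K=2k$, then $|\int\phi(y)\sigma(w\cdot y+b)\,dy|\le CM|w|$ for all $w$ and $b$.

The constants do not depend on $k$, $K$ or $\Pi$.

*Proof.* Fix a nonzero real radial function $\chi\in C_c^\infty(B_{\rho/2})$, and define $\beta\ge0$ by $\beta(|\xi|)=|\xi|^2\hat\chi(\xi)^2$. Let $Z=\int_0^\infty\beta(u)^k\,du/u$, and let $U$ be a random variable with law $Z^{-1}\beta(u)^k\,du/u$.

For each fixed $a\ge0$ we have $c\le\mathbb EU^a\le C$ when $k$ is large. To see this, choose a compact interval in $(0,\infty)$ outside which $\beta\le\frac12\max\beta$. The integral of $u^a\beta^k\,du/u$ over its complement is $O((\frac12\max\beta)^k)$, while $Z\ge c(\frac34\max\beta)^k$.

Define
$$\Theta(\xi)=Z^{-1}D(\xi)\,\Pi(\xi)\,\hat\chi(\xi)^{2k},\qquad\Phi(\xi)=\int_k^K\Theta(\xi/s)\,ds,\qquad\phi=\hat\Phi.$$
The function $\hat\chi(\xi/s)^{2k}$ is the transform of a $2k$-fold convolution supported in the ball of radius $k\rho/s\le\rho$. Polynomial factors act as derivatives, so $\phi$ is smooth and supported in $\overline{B_\rho}$. Since $\Phi$ vanishes to second order at the origin, $\phi$ annihilates affine functions.

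Using $D\hat h=N$, polar coordinates and $\deg N+j=\kappa-1$, we find
$$\langle\hat h,\Theta(\cdot/s)\rangle=\frac{s^{-\kappa}}{Z}\int_0^\infty t^{\kappa-1}\beta(t/s)^k\,\frac{dt}t\int_SN\Pi=\frac{\mathbb EU^{\kappa-1}}{s}\int_SN\Pi.$$
Integrating in $s$ proves part 1.

For $w\in S$ and $t>0$, the substitution $u=t/s$ gives
$$\Phi(tw)=D(w)\Pi(w)\;t\;\mathbb E\big[U^{\kappa-1}1_{\{kU\le t\le KU\}}\big].\tag{5}$$
Part 2 follows from Plancherel's theorem and Minkowski's inequality.

For $w\in S$, let $p_w$ be the density of the image of $\phi(y)\,dy$ under $y\mapsto w\cdot y$. Then $\int p_w(u)e^{itu}du=(2\pi)^j\Phi(tw)$. If $\Pi(w)=0$, this vanishes for all real $t$, so $p_w=0$. This proves part 3.

For part 4, the case $w=0$ is immediate, and otherwise we may take $w\in S$ by homogeneity. The function $b\mapsto\int p_w(u)\sigma(u+b)\,du$ has compact support and second derivative $p_w(-b)$. It therefore equals
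$$-(2\pi)^{j-1}\int_{\mathbb R}\Phi(tw)\,t^{-2}e^{itb}\,dt.$$
By (5) and $\Phi(-\xi)=(-1)^\kappa\Phi(\xi)$, its absolute value is at most
$$CM\;\mathbb E\Big[U^{\kappa-1}\Big|\int_{kU}^{KU}\frac{e^{itb}+(-1)^\kappa e^{-itb}}{t}\,dt\Big|\Big].$$
If $K=2k$, the inner integral is at most $2\log2$ in absolute value. If $j$ is even, then $\kappa$ is odd and the inner integral is $2i\int\sin(tb)\,dt/t$, which is bounded uniformly over all intervals. ∎

### B.2. Proof of the lower bound in Theorem 2

Suppose that $g=\sum_{i\le n}\varrho_i(w_i\cdot y)$ satisfies (4). The real homogeneous polynomials of degree $k$ form a space of dimension $d_k=\binom{k+j-1}{j-1}$. Choose $k\le Cn^{1/(j-1)}$ large enough for Lemma 3 and such that $d_k\ge2n$.

Give $S$ the uniform probability measure. Let $\{P_a\}$ be an orthonormal basis of the subspace of polynomials that vanish at every $w_i$, and put
$$\Pi=d_k^{-1}\sum_aP_a^2.$$
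The subspace has dimension at least $d_k-n$, so $\Pi$ has mean at least $\frac12$ on $S$. The sum of squares over an orthonormal basis of the whole space is rotation invariant, and hence equals $d_k$ on $S$. Thus $0\le\Pi\le1$ on $S$, and $M\le C$.

Since $N>0$ almost everywhere on $S$, there is $c_0>0$ such that $\{N<c_0\}$ has measure at most $\frac14$. The mean of $N\Pi$ is then at least $c_0/4$.

Apply Lemma 3 with $K=2k$. The function $\phi$ annihilates $g$ and all affine functions, so (4) gives
$$c\le\int h\phi\le C\varepsilon\|\phi\|_2\le C\varepsilon k^{1+j/2}\le C\varepsilon\, n^{\frac{j+2}{2(j-1)}}.\qquad∎$$

### B.3. The mass of the poles

**Lemma 4.** For all sufficiently small $\delta>0$,
$$\int_S\frac{N}{|D|+\delta}\ge c\,\Big(\log\frac1\delta\Big)^{j-1}.$$

*Proof.* Let $X\not\equiv0$ be the right side of (1). For linear coordinates $\zeta_1,\dots,\zeta_j$ on frequency space, put $r_a=\zeta_a/\zeta_{a+1}$ for $a<j$. The function $\zeta_1\cdots\zeta_jX$ is homogeneous of degree zero, so it is a rational function of $r$.

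*In any coordinates, it is continuous at $r=0$.* A nonzero linear form equals $\zeta_t$ times a polynomial in $r$ with nonzero constant term, where $t$ is the largest index occurring in the form. For $j$ independent forms, the sorted indices satisfy $t_a\ge a$. Hence $\prod_a\zeta_a/\zeta_{t_a}$ is a monomial in $r$, and each term of $\zeta_1\cdots\zeta_jX$ is continuous at $r=0$.

*In suitable coordinates, its value at $r=0$ is nonzero.* We use induction on $j$, the case $j=1$ being clear. Since $X$ has negative degree, it is not a polynomial. It therefore has a pole along one of the hyperplanes in (1), which we take to be $\zeta_1=0$. This pole is simple. The residue $(\zeta_1X)|_{\zeta_1=0}$ is a nonzero sum of the same form in $j-1$ variables, and we choose $\zeta_2,\dots,\zeta_j$ for it by induction. Setting $r_1=0$ amounts to taking this residue, which proves the claim.

Fix a small $r_0>0$. For $\delta'<r_0$, consider the region where $\zeta_j=1$ and $\delta'\le r_a\le r_0$ for all $a<j$. There $|\xi|$ is bounded above and below, and
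$$|R_h|\ge c|X|\ge\frac{c}{\zeta_1\cdots\zeta_{j-1}}.$$
Every linear factor of $D_0$ has modulus at least $c(\delta')^j$ in this region. Hence $|D|=|D_0|^2|R_h|\ge c(\delta')^C$.

Take $\delta'$ to be a small fixed power of $\delta$, so that $|D|\ge\delta$ on the radial projection of the region to $S$. On that projection, $N/(|D|+\delta)\ge|R_h|/2$. The integral is therefore at least
$$c\int\frac{d\zeta_1\cdots d\zeta_{j-1}}{\zeta_1\cdots\zeta_{j-1}}=c\prod_{a<j}\int_{\delta'}^{r_0}\frac{dr_a}{r_a}\ge c\,\Big(\log\frac1\delta\Big)^{j-1}.\qquad∎$$

### B.4. Proof of the lower bound in Theorem 3

Let $k=\lfloor\varepsilon^{-1/(j+2)}\rfloor$ and $\delta=k^{-1/3}$. The function $1/(|D|+\delta)$ on $S$ is even and $Ck^{2/3}$-Lipschitz. By Jackson's theorem, it is within $Ck^{-1/3}\le1$ of an even polynomial of degree at most $2k$. On $S$, that polynomial agrees with a homogeneous polynomial $\Pi$ of degree $2k$. Thus $M\le C$, and Lemma 4 gives $\int_SN\Pi\ge c(\log k)^{j-1}$.

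Apply Lemma 3 with $K=k^2$ if $j$ is even and $K=2k$ if $j$ is odd. Parts 1, 2 and 4, together with (4), give
$$c\,(\log k)^{2\lfloor j/2\rfloor}\le\int h\phi\le C\sum_i|a_i||w_i|+C\varepsilon K^{1+j/2}.$$
The last term is bounded, because $K^{1+j/2}\le k^{j+2}\le1/\varepsilon$. This proves the lower bound in $L^2$, and hence in the uniform norm. ∎

## Appendix C. Upper Bounds

Let $j\ge2$, and write
$$\alpha_j=\frac{j+2}{2(j-1)}=\frac12+\frac{3}{2(j-1)}\le2,\qquad\Lambda(u)=u\log|u|.$$
Throughout, $n$ is a large integer and $\tilde O$ hides fixed powers of $\log n$. An affine function $\ell=\sigma(\ell)-\sigma(-\ell)$ costs two neurons, with norm proportional to its coefficients.

Let $\mathcal H$ be the class of functions
$$H(z)=\int_S\big(a_0(w)\,|w\cdot z|+a_1(w)\,\Lambda(w\cdot z)\big)\,dw,\qquad |a_0|,|a_1|\le1,$$
with $a_0,a_1$ real and measurable. We first reduce cone functions to $\mathcal H$, and then discretize $\mathcal H$.

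### C.1. Reduction to two profiles

**Lemma 5.** Let $h$ be a cone function on $\mathbb R^j$ and let $K\ge3$. Uniformly on the unit ball,
$$h(y)=v\cdot y+\sum_{i}\lambda_iH_i(A_iy)+O(1/K).$$
Here the sum has $O(\log^jK)$ terms, $H_i\in\mathcal H$, the matrices $A_i$ have operator norm one, and $|v|+\sum_i|\lambda_i|\le C\log^{j-1}K$. If $h$ is even, then $a_1=0$ in every $H_i$.

*Proof.* **Step 1: an integral formula.** Choose $\vartheta\in C_c^\infty((1,2))$ with $\int\vartheta(u)\,du/u=1$, and put $F(y)=\vartheta(|y|)h(y)$. By homogeneity, $h(y)=\int_0^\infty F(y/s)\,ds$.

Let $\varphi\ge0$ be a smooth radial mollifier supported in the ball of radius $\frac12$, and put $F_K=F*K^j\varphi(K\cdot)$. This function is supported in $\frac12\le|y|\le3$ and is within $C/K$ of $F$. Hence $h_K(y)=\int_0^\infty F_K(y/s)\,ds$ is within $C|y|/K$ of $h(y)$.

Let $\psi=(2\pi)^{-j}\hat F_K$, which is a Schwartz function. Since $F_K$ vanishes near the origin, $\int\psi=0$ and $\int\xi\psi=0$. Therefore
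$$F_K(y/s)=\int\Big(e^{i\xi\cdot y/s}-1-\frac{i\,\xi\cdot y}s1_{\{s>1\}}\Big)\psi(\xi)\,d\xi.$$
We use the classical identity behind the $1$-stable laws,
$$\int_0^\infty\Big(e^{iu/s}-1-\frac{iu}s1_{\{s>1\}}\Big)ds=-\frac\pi2|u|-i\Lambda(u)+ic_*u,$$
where $c_*$ is a real constant. The absolute value of this integrand has integral at most $2+u^2/2$, so Fubini's theorem applies. Taking real parts gives
$$h_K(y)=\int\Big(-\frac\pi2\,\mathrm{Re}\,\psi(\xi)\,|\xi\cdot y|+\mathrm{Im}\,\psi(\xi)\,\Lambda(\xi\cdot y)\Big)d\xi.\tag{6}$$
If $h$ is even, then $\psi$ is real. Since $|\psi(\xi)|\le C|\hat\varphi(\xi/K)|$, the frequencies $|\xi|>K^2$ contribute $O(1/K)$ on the unit ball. We discard them.

**Step 2: anisotropic decay.** We claim that
$$|\hat F(\xi)|\le\frac{C}{1+|\xi|}\sum_P\frac{1}{1+\min_a|v_{P,a}\cdot\xi|}\prod_{a=1}^j\frac1{1+|v_{P,a}\cdot\xi|}.\tag{7}$$
Both $F$ and its first derivatives are sums over $P$ of $1_P$ times a smooth compactly supported function that vanishes near the origin. Use the coordinates $y=\sum_at_av_{P,a}$. A partition of unity splits each summand into $j$ pieces, of which the $b$-th vanishes near the facet $t_b=0$.

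Integrating by parts in each $t_a$ gives a factor $(1+|v_{P,a}\cdot\xi|)^{-1}$. In $t_b$ there is no boundary term, so we obtain that factor twice. Adding the resulting bounds for $F$ and $\nabla F$ proves (7).

**Step 3: dyadic boxes.** The bound (7) also holds for $\psi$. Split $\psi$ into pieces indexed by $P$, in proportion to the terms of (7). Split each piece further over the sets
$$Q_{P,\mathbf m}=\{\xi:\ 2^{m_a}\le1+|v_{P,a}\cdot\xi|<2^{m_a+1}\text{ for all }a\},\qquad0\le m_a\le C\log K.$$
The piece on $Q_{P,\mathbf m}$ is bounded by $C\,2^{-\min\mathbf m-\max\mathbf m-\sum_am_a}$.

The set $Q_{P,\mathbf m}$ lies in the image of the unit ball under an invertible linear map $T$ with $\|T\|\le C2^{\max\mathbf m}$ and $|\det T|\le C2^{\sum_am_a}$. Substitute $\xi=T\zeta$ in (6), pass to polar coordinates in $\zeta$, and use $\Lambda(tu)=t\Lambda(u)+(t\log t)u$ for $t>0$. The piece contributes a linear function plus
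$$C\,2^{-\min\mathbf m}H(Ay),\qquad A=T^\top/\|T\|,\quad H\in\mathcal H.$$
There are $O(\log^jK)$ pieces, and $\sum_{\mathbf m}2^{-\min\mathbf m}\le C\log^{j-1}K$. Finally, $h$ and the members of $\mathcal H$ are uniformly bounded on the unit ball, so the total linear term satisfies $|v|\le C\log^{j-1}K$. ∎

### C.2. Sparsifying a measure

We use two known results.

*Carathéodory's theorem (Richter–Tchakaloff form).* Given $r$ integrable functions and a finite positive measure, some positive measure with at most $r$ atoms gives them the same integrals.

*Partial colouring (Lovett & Meka, 2015).* Let $u_i\in\mathbb R^s$ be finitely many vectors, and let $t_i\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le s/16$. There is $x\in[-1,1]^s$, with at least $s/2$ coordinates equal to $\pm1$, such that $|x\cdot u_i|\le t_i|u_i|$ for all $i$. (Their statement allows an arbitrarily small tolerance in the coordinates, which compactness removes.)

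**Lemma 6.** Let $\omega$ be a finite positive measure of mass $\|\omega\|$. Let $V$ be a space of bounded measurable functions that contains the constants and has dimension at most $n$. Let $\varphi_1,\dots,\varphi_M$, with $M\ge2$, be measurable functions such that $(\varphi_i-v_i)^2\le e_i$ for some $v_i,e_i\in V$. Then some positive measure $\omega'$ with at most $64n$ atoms agrees with $\omega$ on $V$ and satisfies
$$\Big|\int\varphi_i\,d(\omega-\omega')\Big|\le C\Big(\frac{\|\omega\|\log M}{n}\int e_i\,d\omega\Big)^{1/2}\quad\text{for all }i.$$

*Proof.* By Carathéodory's theorem we may assume that $\omega$ has finitely many atoms. Suppose the current measure has $m>64n$ atoms. Its $s=\lceil m/2\rceil$ lightest atoms $p_a$ have masses $\omega_a\le2\|\omega\|/m$.

Apply partial colouring to two families of vectors:

- the vectors $(\omega_av(p_a))_a$ for $v$ in a basis of $V$, with threshold $0$;
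- the vectors $(\omega_a(\varphi_i-v_i)(p_a))_a$, with threshold $4\sqrt{\log M}$.

The hypothesis holds because $n+1\le s/16$. After replacing $x$ by $-x$ if necessary, at least $m/8$ coordinates equal $-1$.

Replace each $\omega_a$ by $(1+x_a)\omega_a$. This removes at least $m/8$ atoms and preserves all integrals over $V$, including the total mass and each $\int e_i$. It changes $\int\varphi_i$ by at most
$$4\sqrt{\log M}\,\Big(\frac{2\|\omega\|}{m}\int e_i\,d\omega\Big)^{1/2}.$$
Repeat until at most $64n$ atoms remain. Since $m$ decreases geometrically, the errors sum to the stated bound. ∎

### C.3. Discretizing the two profiles

**Lemma 7.** For each $H\in\mathcal H$ there is a shallow network $g$ of width $\tilde O(n)$ and norm $O(\log n)$ such that, for $|z|\le1$,
$$|H(z)-g(z)|\le\tilde O(n^{-\alpha_j})\cdot\begin{cases}1,&j\ge3,\\(|z|+1/n)^{-1/2},&j=2.\end{cases}$$
If $a_1=0$, the norm is $O(1)$. The constants depend only on $j$.

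*Proof.* Put $q=j-1$ and $\theta=n^{-1/q}$, so that $n^{-\alpha_j}=n^{-1/2}\theta^{3/2}$.

**Step 1: splitting by the size of the bias.** Fix an even cutoff $\eta_0$ that equals $1$ on $[-1,1]$, is supported in $[-2,2]$, and satisfies the Gevrey bounds $\|\eta_0^{(m)}\|_\infty\le C^{m+1}m!^2$. Put $\eta(b)=\eta_0(b)-\eta_0(2b)$. For $\tau\in\{1,\frac12,\frac14,\dots\}$, define
$$\nu_\tau(db)=\eta(b/\tau)\,\frac{db}b,\qquad\Psi(u)=\int\sigma(u-b)\,\nu_1(db).$$
Then $\int\sigma(u-b)\,\nu_\tau(db)=\tau\Psi(u/\tau)$. The function $\Psi$ is bounded, because $\nu_1$ has compact support and total mass zero. It also satisfies $\|\Psi^{(m)}\|_\infty\le C^{m+1}m!^2$.

On $(-1,1)$, both $\Lambda$ and $\sum_\tau\tau\Psi(\cdot/\tau)$ have second derivative $\mathrm{p.v.}\,1/u$, so they differ by an affine function. Discarding the scales $\tau<n^{-2}$ costs $O(n^{-2})$. Also $|u|=2\sigma(u)-u$, which we include as the scale $\tau=0$ with $\nu_0=\delta_0$.

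Split $a_0$ and $a_1$ into positive and negative parts. It then suffices to approximate $O(\log n)$ functions of the form
$$H_\tau(z)=\iint\sigma(w\cdot z-b)\,\mu(dw)\,\nu_\tau(db),$$
each with norm $O(1)$. Here $\mu$ is a positive measure on $S$ with density at most one. If $a_1=0$, only $\tau=0$ occurs.

**Step 2: coarse scales need few directions.** Suppose that $\tau>\theta$, and let $m=\lceil2\log_2n\rceil$. Partition $S$ into $O((m/\tau)^q)$ cells of diameter at most $c\tau/m$, with $c$ small. On each cell, replace $\mu$ by at most $m^j$ atoms in that cell with the same moments of degree less than $m$.

For $|z|\le1$, Taylor's theorem shows that on each cell the function $w\mapsto\Psi(w\cdot z/\tau)$ is within
$$C^{m+1}m!\,(c/m)^m\le C2^{-m}$$
of a polynomial of degree less than $m$. So the replacement changes $H_\tau$ by $O(n^{-2})$. The new measure, still called $\mu$, has $\tilde O(\tau^{-q})$ atoms. For $\tau\le\theta$ we leave $\mu$ unchanged.

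In both cases mass has moved by at most $\tau$, so $\mu\{|w\cdot z|\le s\}\le C(s+\tau)/|z|$ for $0<|z|\le1$. Put $r=\max(|z|,\tau)\le1$. Integrating first in $b$ gives, for $\gamma>0$ and $r>0$,
$$(\mu\otimes|\nu_\tau|)\{|w\cdot z-b|\le\gamma\}\le C\min\Big(1,\frac\gamma\tau\Big)\min\Big(1,\frac{\gamma+\tau}{|z|}\Big)\le\frac{C\gamma}{r}.\tag{8}$$

**Step 3: partitions of parameter space.** We use the following partitions of $\operatorname{supp}\mu\times[-2\tau,2\tau]$.

- For each integer $l\ge0$ with $2^l\theta\le1$, the partition $\mathcal P_l$ consists of products of spherical cells of diameter at most $2^l\theta$ with intervals of length at most $\tau2^{-lq}$. It has $O(n)$ cells.
- If $\tau>\theta$, the partition $\mathcal P_*$ consists of products of single atoms of $\mu$ with intervals of length at most $\tau(\theta/\tau)^q$. It has $\tilde O(n)$ cells.

Let $V$ be spanned by the functions that are affine in $(w,b)$ on one cell of one of these partitions and zero elsewhere. Then $\dim V=\tilde O(n)$.

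Fix $z$, and let $\varphi_z(w,b)=\sigma(w\cdot z-b)$. Suppose that $w\cdot z-b$ varies by at most $\gamma$ on every cell of one of the partitions. On cells where it does not change sign, $\varphi_z$ is affine. On the other cells, $|w\cdot z-b|\le\gamma$. Let $v_z$ equal $\varphi_z$ on cells of the first kind and zero elsewhere. Let $e_z$ equal $\gamma^2$ on cells of the second kind and zero elsewhere. Then $v_z,e_z\in V$ and $(\varphi_z-v_z)^2\le e_z$. By (8),
$$E(z):=\int e_z\,d(\mu\otimes|\nu_\tau|)\le C\gamma^3/r.$$

We choose $v_z$ and $e_z$ according to three cases.

1. If $r\le\theta^{3/2}$, we simply take $v_z=0$ and $e_z=(3r)^2$. Then $E(z)\le C\theta^3$.

2. If $r>\theta^{3/2}$ and $\tau r^{(2q-1)/3}\le\theta$, we use $\mathcal P_l$ with $2^l\le r^{-2/3}<2^{l+1}$. Here
$$\gamma\le\theta r^{1/3}+2^q\tau r^{2q/3}\le C\theta r^{1/3},$$
so $E(z)\le C\theta^3$.

3. Otherwise $\theta/\tau<r^{(2q-1)/3}\le1$, and we use $\mathcal P_*$, for which $\gamma=\theta(\theta/\tau)^{q-1}$. If $q\ge2$, then $\gamma\le\theta r^{1/3}$ and $E(z)\le C\theta^3$. If $q=1$, then $\gamma=\theta=1/n<\tau$ and $E(z)\le C\theta^3/(|z|+1/n)$.

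**Step 4: sparsifying.** Apply Lemma 6 to the positive and negative parts of $\mu\otimes\nu_\tau$, with the functions $\varphi_z$ for $z$ in an $n^{-2}$-net of the unit ball. We obtain $\tilde O(n)$ neurons with $|w|=1$, $|b|\le2$ and total outer weight $O(1)$. The error at each net point is at most $C(E(z)\log n/n)^{1/2}$.

Both $H_\tau$ and this network are $O(1)$-Lipschitz, so the claimed bound extends from the net to the ball. Summing over $\tau$ proves the lemma. ∎

### C.4. Proof of the upper bounds in Theorems 2 and 3

Let $h$ be a cone function on $\mathbb R^i$, with $i\ge2$. Combine Lemma 5, for $K=n^2$, with Lemma 7. This gives a shallow network of width $\tilde O(n)$ and norm $O(\log^in)$. If $h$ is even, the norm is $O(\log^{i-1}n)$. Its error on the unit ball is as follows.

- For $i\ge3$, the uniform error is $\tilde O(n^{-\alpha_i})$.
- For $i=2$, the uniform error is $\tilde O(n^{-3/2})$. The $L^2$ error is $\tilde O(n^{-2})$, because $\int_{|y|\le1}(|Ay|+1/n)^{-1}dy\le C\log n$ whenever $\|A\|=1$.

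By homogeneity, these bounds hold on any fixed ball.

We next show that a function of order at most $j$ is an affine function plus a finite sum of terms $h(Lx+b)$, where $L:\mathbb R^d\to\mathbb R^i$ is onto, $i\le j$, and $h$ is a cone function that is even if $i$ is odd. We use induction on $j$, the case $j=0$ being trivial. Write
$$\max(\ell_0,\dots,\ell_j)=\ell_0+h(Lx+b),\qquad h(y)=\max(0,y_1,\dots,y_j).$$
If $L$ is not onto, this term has order at most $j-1$. If $L$ is onto and $j$ is even, it has the required form. If $L$ is onto and $j$ is odd, consider the odd part $h_-$ of $h$. The function $R_{h_-}$ is odd. It is also even, being a rational function homogeneous of the even degree $-j-1$. So it vanishes, and $h_-$ has order at most $j-1$ by Lemma 2. The even part of $h$ has the required form, which completes the induction.

Terms with $i=1$ are already shallow networks. We approximate the others as above. Since each $L$ is onto and $\Omega$ is bounded, $L^2$ errors pull back with a constant factor. The resulting network has width $\tilde O(n)$, norm $O((\log n)^{2\lfloor j/2\rfloor})$, and $L^2(\Omega)$ error $\tilde O(n^{-\alpha_j})$, because $\alpha_i$ decreases in $i$.

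Its uniform error is $\tilde O(n^{-\min(\alpha_j,\,3/2)})$, which equals $\tilde O(n^{-\alpha_j})$ for $j\ge3$. Taking $n=\lceil\varepsilon^{-1/\alpha_j}(\log\frac1\varepsilon)^C\rceil$ proves the upper bounds in $L^2$, and in the uniform norm when $j\ge3$. For the uniform statement of Theorem 3 with $j=2$, take $n=\lceil1/\varepsilon\rceil$. ∎

## Appendix D. Proofs of the Corollaries

### D.1. Proof of Corollary 1

We use the short inclusion-exclusion formula for polyhedra (Naiman & Wynn, 1997). If an intersection of half-spaces $G_1,\dots,G_p\subset\mathbb R^{d+1}$ has nonempty interior, its indicator equals
$$\sum_{I\in\mathcal K}(-1)^{|I|}\prod_{a\in I}(1-1_{G_a})$$
almost everywhere, for some family $\mathcal K$ of index sets of size at most $d+1$.

Let $\ell_1,\dots,\ell_p$ be the affine pieces of $f$ on $\Omega$. The hyperplanes $t=\ell_a(x)$ cut $\mathbb R^{d+1}$ into at most $(p+1)^{d+1}$ open chambers. On the intersection of a chamber with $\Omega\times\mathbb R$, which is convex, $t-f(x)$ does not vanish and so has constant sign.

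Add the formula above over the chambers where this sign is positive, and expand each product in the functions $1_{\{t>\ell_a(x)\}}$. Almost everywhere on $\Omega\times\mathbb R$, this gives
$$1_{\{t>f(x)\}}=\sum_{1\le|I|\le d+1}c_I\,1_{\{t>\max_{a\in I}\ell_a(x)\}},\qquad\sum_I|c_I|\le Q:=C_d\,p^{2d+2}.$$
There is no constant term, as one sees by letting $t\to-\infty$. Differentiating in $t$ and taking first moments gives $f=\sum_Ic_I\max_{a\in I}\ell_a$ almost everywhere on $\Omega$, and hence everywhere by continuity.

Each $\ell_a$ is $1$-Lipschitz and agrees with $f$ somewhere in $\Omega$, so $|\ell_a-f|\le4$ on $\Omega$. Each maximum is therefore an affine function plus $\max(0,y_1,\dots,y_d)$ evaluated at an affine map into a ball whose radius depends only on $d$. Apply the uniform part of Theorem 2 to this one function, with accuracy $\varepsilon/Q$. There are at most $(p+1)^{d+1}$ sets $I$, and $2(d-1)/(d+2)<2$, so the stated width follows. ∎

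### D.2. Proof of Corollary 2

Some shallow network is uniformly within $1/m$ of $f$ and has norm at most $C(\log m)^d$. This follows from Theorem 3 if $j\ge2$ and is immediate if $j\le1$. Comparing objectives shows that $\|\hat g\|\le B:=C(\log m)^d$ and that the training error of $\hat g$ is at most $B/m$.

Shallow networks of norm at most $B$ are bounded by $CB$ on $\Omega$. By the contraction inequality, their worst-case Rademacher complexity $\mathcal R_m$ is at most $CB/\sqrt m$.

For a squared loss bounded by $b$, Theorem 1 of Srebro et al. (2010) implies that, with probability at least $1-\delta$, every member of the class has test error at most
$$2\cdot(\text{training error})+C\Big(\mathcal R_m^2\log^3m+\frac{b\log(1/\delta)}m\Big).$$
Taking $b=CB^2$ and $\delta=1/m$ completes the proof. ∎
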